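\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cond}{cond}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PL}{P_{\mathrm{L}}}
\newcommand{\PR}{P_{\mathrm{R}}}

\begin{document}

\begin{frontmatter}

\title{On a linear-cost preconditioning for all-at-once systems arising from
time-space fractional Bloch-Torrey equations with arbitrary magnetic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fractional Bloch-Torrey equations contain a potential that describes the magnetic field and the relaxation.
The known uniform condition number bounds for their all-at-once systems leave this term out.
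We study the L2-type all-at-once system on uniform grids in any dimension, with time order $\alpha\in(0,1)$,
space orders in $(0,2]$, and a matrix-valued potential $V(x,t)$ on which the only assumption is $V+V^*\succeq0$.
We construct a multilevel preconditioner that is set up and applied with $\mathcal{O}(n)$ arithmetic operations
and polylogarithmic parallel depth, where $n$ is the number of space-time grid points in a box containing the domain.
We prove that the bilaterally preconditioned matrix is within a distance $\varrho<1$ of the identity,
where $\varrho$ depends only on the orders and the dimension.
The bounds on the condition number and on the convergence rate are therefore independent of the step sizes,
of the shape of the domain, and of the size and regularity of $V$.
We also show that no bilateral preconditioner which is block diagonalized by the spatial sine transform is uniform in $V$.
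The results are theoretical: they hold in exact arithmetic, and the constants are not optimized.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

Diffusion magnetic resonance imaging probes the structure of tissue by letting spins diffuse in a nonuniform,
rapidly switched magnetic field. The classical model is due to Torrey \cite{torrey}.
Magin et al.~\cite{magin} introduced fractional derivatives into it to account for anomalous diffusion.
We consider the resulting time-space fractional Bloch-Torrey equation in the form
\begin{equation}\label{eq1.1}
\begin{cases}
{}_0^C\mathcal{D}_t^{\alpha}u=\displaystyle\sum_{p=1}^{d}\kappa_p\frac{\partial^{\beta_p}u}{\partial|x_p|^{\beta_p}}-V(x,t)\,u+f(x,t),
& x\in\Omega,\ t\in(0,T],\\
u(x,t)=0, & x\notin\Omega,\ t\in[0,T],\\
u(x,0)=\phi(x), & x\in\Omega.
\end{cases}
\end{equation}
Here $\Omega\subset\mathbb{R}^d$ is bounded, $0<\alpha<1$, $0<\beta_p\le2$ and $\kappa_p>0$.
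The time derivative is Caputo's, and the Riesz derivative in $x_p$ has the Fourier symbol $-|\xi_p|^{\beta_p}$.
The unknown takes values in $\mathbb{C}^q$, and the potential $V(x,t)\in\mathbb{C}^{q\times q}$ satisfies
\begin{equation}\label{eq1.2}
V(x,t)+V(x,t)^*\succeq0 .
\end{equation}
For the transverse magnetization, $q=1$ and $V=R(x)+\ii\,g(t)\cdot x$, with a relaxation rate $R\ge0$ and a gradient waveform $g$.
For the full magnetization, $q=3$ and $Vu=R(x)u+b(x,t)\times u$, with a nonnegative diagonal matrix $R$ and any real field $b$.

To solve such equations in parallel in time, one collects all time levels in a single all-at-once system.
Lin et al.~\cite{lnz} introduced a two-sided preconditioner for the L1 discretization of subdiffusion
and bounded its condition number uniformly in the mesh.
Zhao et al.~\cite{zgl} carried this technique over to the L2 formula of Alikhanov and Huang \cite{ah}.
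For Eq.~\eqref{eq1.1} with $d=1$, $1<\beta_1<2$ and $V=0$, they obtained the bound $2\sqrt3$ when $\alpha<0.3624$.
Lin et al.~\cite{ldh} proved the bound $3$ for the L1 formula on boxes in any dimension, again with $V=0$.
Khan and Serra-Capizzano \cite{ksc} determined asymptotic singular value distributions for a one-dimensional problem with a variable diffusion coefficient.
The uniform bounds in \cite{lnz,zgl,ldh} use preconditioners that are block diagonalized by the sine transform.
They leave out the potential, although it is the term that makes the measurement sensitive to diffusion,
and it may be large, discontinuous and oscillatory.

Several methods exist for stationary problems with a diagonal term.
Ng and Pan \cite{ngpan} designed approximate inverses for Hermitian Toeplitz-plus-diagonal matrices.
The solvers of Spielman and Teng \cite{st} and of Napov and Notay \cite{nn} apply to sparse symmetric matrices
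such as a discrete Laplacian plus a real nonnegative diagonal.
Bai et al.~\cite{bbc} reduced complex symmetric systems to real ones when the imaginary part is semidefinite.
A gradient field changes sign, so this reduction does not apply to it.
A recent domain decomposition method \cite{bddc} is robust in a complex reaction coefficient under additional assumptions,
with iteration counts that depend weakly on the subdomain size.
We know of no earlier preconditioner of linear cost that is proved to be uniform over all potentials satisfying \eqref{eq1.2},
even for the stationary Laplacian in two dimensions.

This paper provides such a preconditioner for the whole space-time system on a uniform grid.
Let $n$ be the number of space-time grid points in a box that contains $\Omega\times(0,T]$.
Our main result, Theorem \ref{th3.2}, gives a preconditioner with $\mathcal{O}(n)$ set-up and application cost and polylogarithmic parallel depth.
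Its convergence factor is bounded by a number $\varrho<1$ that depends only on $\alpha$, the $\beta_p$ and $d$.
Thus the residual, measured in a dual energy norm, is reduced by a factor $\varepsilon$ in $\mathcal{O}(n\log n\log(1/\varepsilon))$ operations,
for every domain and every potential satisfying \eqref{eq1.2}.
This is the order of cost that \cite{lnz,zgl,ldh} attain on a box without a potential.

The main observation is that the potential never has to be approximated.
For $\alpha<1$, all derivatives in Eq.~\eqref{eq1.1} can be replaced by a symmetric multilevel matrix that acts on cell averages.
After a further modification of this matrix, the unknowns inside each cell can be eliminated exactly.
What remains is a problem of the same form on a coarser grid, whose potential again satisfies \eqref{eq1.2}.

The construction also uses several known ideas.
Multilevel descriptions of Sobolev norms are classical \cite{oswald}.
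The recursion follows algebraic multilevel iteration and aggregation methods \cite{av,nn},
and its inner iteration is a variant of the accelerated splitting of Chen and Wei \cite{cw}.
The coarsest solver adapts block-spin renormalization \cite{gk} and the related localization used by Owhadi \cite{owhadi},
with a decay estimate of Combes-Thomas type \cite{ct}.

The paper has three further sections.
Section \ref{sec2} derives the all-at-once system, proves its coercivity for all $\alpha\in(0,1)$, and shows why the sine transform has to be given up.
Section \ref{sec3} constructs the preconditioner and estimates its cost and the condition number.
Section \ref{sec5} discusses the scope of the result.

\section{The L2-type all-at-once system with a potential}
\label{sec2}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\re A=(A+A^*)/2$, and $\|v\|_A^2=(Av,v)$ for $A\succeq0$.
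Put $\beta_0=\alpha$.
The constants $c$ and $C$, and those in $\lesssim$ and $\asymp$, are positive and depend only on $d$ and $\beta_0,\dots,\beta_d$.
Operation counts may also depend on $q$.
The \emph{depth} of an algorithm is the length of its longest chain of dependent arithmetic operations.
Testing $Lv=f$ with $v$ gives the following estimate, which is used repeatedly:
\begin{equation}\label{eq2.1}
\|L^{-1}f\|_{N}\le\|f\|_{N^{-1}}\qquad\text{whenever }\re L\succeq N\succ0 .
\end{equation}

\subsection{The discretization and its coercivity}
\label{sec2.1}

Let $\tau=T/M$, and let $h_1,\dots,h_d$ be the spatial steps.
As in \cite{zgl}, the values at $t=0$ and $t=\tau$ are regarded as known, and the unknowns belong to the remaining $N_0=M-1$ time levels.
We index a box containing them by
\[
\Lambda=\prod_{p=0}^{d}\{0,\dots,N_p-1\}\subset\mathbb{Z}^{d+1},\qquad n=N_0N_1\cdots N_d,
\]
where direction $0$ is time.
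The unknowns occupy a set $\cG\subset\Lambda$, which may be any nonempty subset.
Grid functions are extended by zero to $\mathbb{Z}^{d+1}$, and $Z_p$ is the unit shift in direction $p$.

The L2 formula \cite{ah} uses the numbers
\[
a_k=(k+1)^{1-\alpha}-k^{1-\alpha},\qquad
b_k=\frac{(k+1)^{2-\alpha}-k^{2-\alpha}}{2-\alpha}-\frac{(k+1)^{1-\alpha}+k^{1-\alpha}}{2}\qquad(k\ge0),
\]
together with $c_0=a_0+b_0$ and $c_k=a_k+b_k-b_{k-1}$ for $k\ge1$.
Up to a common scaling of the system, the time matrix derived in \cite[Section 2.2]{zgl} is $\tau^{-\alpha}A/\Gamma(2-\alpha)$, where
\[
(Av)_i=c_0v_i-\sum_{k=1}^{i}w_kv_{i-k}+b_{i+1}v_0,\qquad w_k=c_{k-1}-c_k,\qquad 0\le i<N_0 .
\]
In space we use the fractional centered difference \cite{cd}, that is, the convolution $G_p$ in direction $p$ with symbol $|2\sin(\theta_p/2)|^{\beta_p}$.
Set $\nu_0=\tau^{-\alpha}$ and $\nu_p=\kappa_ph_p^{-\beta_p}$. The all-at-once system is
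\begin{equation}\label{eq2.2}
\cM u=f,\qquad \cM=S+D,\qquad S=\frac{\nu_0}{\Gamma(2-\alpha)}A+\sum_{p=1}^{d}\nu_pG_p .
\end{equation}
Here $S$ acts on each of the $q$ components and is restricted to the rows and columns in $\cG$.
The matrix $D$ is block diagonal and contains the values of $V$, and $f$ now includes the starting values.
We call a matrix \emph{admissible} if it is block diagonal with $q\times q$ blocks and its Hermitian part is positive semidefinite.
By \eqref{eq1.2}, $D$ is admissible.

For a finitely supported sequence $v$ on $\mathbb{Z}$, let $e_k(v)=\sum_i|v_i-v_{i-k}|^2$ and $[v]^2=\sum_{k\ge1}k^{-1-\alpha}e_k(v)$.

\begin{lemma}\label{lem2.1}
For every $\alpha\in(0,1)$ and all $v,y\in\mathbb{C}^{N_0}$,
\[
\re(Av,v)\ge\frac{\alpha(1-\alpha)}{8}[v]^2,\qquad |(Av,y)|\lesssim[v]\,[y].
\]
\end{lemma}
\begin{proof}
Let $\vartheta=\alpha(1-\alpha)$. Jensen's inequality and the error formula of the trapezoidal rule give
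\[
a_{k-1}-a_k=\vartheta\int_0^1\!\!\int_0^1\frac{d\xi\,d\eta}{(k-1+\xi+\eta)^{1+\alpha}}\ge\frac{\vartheta}{k^{1+\alpha}},
\qquad
b_k=\frac{\vartheta}{2}\int_0^1\frac{\xi(1-\xi)\,d\xi}{(k+\xi)^{1+\alpha}} .
\]
So the $b_k$ are positive and decreasing, $b_k\le\vartheta k^{-1-\alpha}/12$ for $k\ge1$, and $|w_k|\lesssim k^{-1-\alpha}$.
Since $\sum_{k\ge1}w_k=c_0$, the Toeplitz part of $A$ contributes $\frac12\sum_kw_ke_k(v)$ to $\re(Av,v)$.
For the first column we use $\re(v_0\bar v_k)\ge-\frac14|v_k-v_0|^2\ge-\frac14e_k(v)$. Hence
\[
\re(Av,v)\ge\frac12\sum_{k\ge1}\tilde w_ke_k(v),\qquad\tilde w_k=w_k-\tfrac12b_{k+1}.
\]
We have $w_1=a_0-a_1+2b_0-b_1$ and $w_k=a_{k-1}-a_k-b_{k-2}+2b_{k-1}-b_k$ for $k\ge2$.
Thus $\tilde w_1\ge\vartheta$. For $k\ge3$ we have $(k/(k-2))^{1+\alpha}\le9$, so that
\[
\tilde w_k\ge a_{k-1}-a_k-b_{k-2}\ge\tfrac14\vartheta k^{-1-\alpha}.
\]
The weight $\tilde w_2$ may be negative. However,
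\[
\tilde w_1+4\tilde w_2=(a_0-a_1-2b_0)+4(a_1-a_2)+\big(7b_1-\tfrac92b_2-2b_3\big)\ge\vartheta .
\]
Indeed, as noted in \cite{ah}, $a_0-a_1-2b_0=3-2^{1-\alpha}-2/(2-\alpha)$ is concave in $\alpha$ and vanishes at $0$ and $1$, so it is nonnegative.
Since $e_2\le4e_1$, it follows that
\[
\tilde w_1e_1+\tilde w_2e_2\ge\min\{\tilde w_1,\tilde w_1+4\tilde w_2\}\,e_1\ge\vartheta e_1\ge\tfrac14\vartheta\,(e_1+2^{-1-\alpha}e_2).
\]
This proves the first inequality.

For $|\theta|\le\pi$, splitting the sums at $k=1/|\theta|$ and using $\alpha<1$ gives
\begin{equation}\label{eq2.3}
\Big|\sum_{k\ge1}w_k(1-e^{\ii k\theta})\Big|\lesssim|\theta|^{\alpha}\asymp\sum_{k\ge1}k^{-1-\alpha}|1-e^{\ii k\theta}|^2 .
\end{equation}
By Parseval's identity, this bounds the Toeplitz part.
Finally, $|y_{k-1}|^2\le e_k(y)$ and $|v_0|\le[v]$. The first column therefore contributes at most
$|v_0|\sum_{k\ge1}b_ke_k(y)^{1/2}\lesssim[v][y]$.
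\end{proof}

\begin{remark}
The restriction $\alpha<0.3624$ in \cite[Theorem 3.4]{zgl} is used only to ensure $A+A^T\succ0$.
Lemma \ref{lem2.1} therefore extends that theorem to all $\alpha\in(0,1)$.
The lemma also holds for the L1 matrix, which is obtained by replacing every $b_k$ by zero.
\end{remark}

With $\hat v$ the Fourier transform on $\mathbb{Z}^{d+1}$, define the energy
\[
\cE(v)=\sum_{p=0}^{d}\cE_p(v),\qquad
\cE_p(v)=\frac{\nu_p}{(2\pi)^{d+1}}\int_{[-\pi,\pi]^{d+1}}|\theta_p|^{\beta_p}|\hat v(\theta)|^2\,d\theta .
\]

\begin{theorem}\label{th2.1}
For all $v$ and $y$ supported in $\cG$,
\begin{equation}\label{eq2.4}
\re(Sv,v)\gtrsim\cE(v),\qquad|(Sv,y)|\lesssim\cE(v)^{1/2}\cE(y)^{1/2}.
\end{equation}
In particular, $\cM$ is nonsingular for every admissible $D$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem2.1} on each time line, sum over the lines, and use \eqref{eq2.3}.
For the spatial part, use $|2\sin(\theta/2)|\asymp|\theta|$ on $[-\pi,\pi]$.
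\end{proof}

\subsection{A limitation of the sine transform}
\label{sec2.2}

The following result shows that uniformity in $V$ is impossible in the class of preconditioners used in \cite{lnz,zgl,ldh},
even for a constant gradient.

\begin{theorem}\label{th2.2}
Let $d=q=1$ and $\cG=\Lambda$, and fix the mesh.
Let $V=\ii g(x-x_*)$, where $g>0$ and $x_*$ is a grid point other than the midpoint of the interval.
Let $\PL$ and $\PR$ be nonsingular matrices, possibly depending on $g$, that are block diagonalized by the spatial sine transform. Then
\[
\liminf_{g\to\infty}\,g^{-1}\cond_2(\PL^{-1}\cM\PR^{-1})>0 .
\]
\end{theorem}
\begin{proof}
The reflection $\Pi$ about the midpoint is diagonal in the sine basis, so it commutes with $\PL$ and $\PR$.
For $W=\PL^{-1}\cM\PR^{-1}$, the matrix $W^{-1}\Pi W\Pi$ is thus similar to $\cM^{-1}\Pi\cM\Pi$, and its norm is at most $\cond_2(W)$.

The matrix $\cM^{-1}\Pi\cM\Pi$ is block triangular in time.
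Its first diagonal block is $(S_1+\ii g\Xi)^{-1}(S_1+\ii g\Pi\Xi\Pi)$, where $S_1\succ0$ is independent of $g$ and $\Xi=\mathrm{diag}(x_i-x_*)$.
Let $e$ be the coordinate vector of $x_*$, which spans $\ker\Xi$.
As $g\to\infty$, this block divided by $g$ tends to $\ii\,ee^T\Pi\Xi\Pi/(e^TS_1e)$.
The limit has a nonzero eigenvalue, because $x_*$ is not the midpoint.
Hence the spectral radius of $W^{-1}\Pi W\Pi$ grows at least linearly in $g$.
\end{proof}

\section{A multilevel preconditioning and the resulting condition number}
\label{sec3}

We first replace $S$ by a symmetric model matrix $H_0$.
We then construct an approximate inverse of $H_0+D$ from a two-level step and a coarse solver.
In Sections \ref{sec3.1}--\ref{sec3.3}, time is treated like any other direction.

\subsection{The multilevel model matrix}
\label{sec3.1}

Let $\sigma=\max_p\nu_pN_p^{-\beta_p}$.
A \emph{step} is a pair $(p,j)$ with $j\ge0$ whose value $\nu_p2^{-j\beta_p}$ exceeds $\sigma$. We call $p$ its direction and $\beta_p$ its order.
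Number the steps by $l=0,\dots,J-1$ so that their values satisfy $\lambda_0\ge\dots\ge\lambda_{J-1}$, and put $\lambda_J=\sigma$.
Let $j_p(l)$ be the number of steps in direction $p$ with index less than $l$.
The pair $(p,j_p(l))$ is either a step with index at least $l$ or has a value at most $\sigma$.
Moreover, the values form $d+1$ geometric sequences. Therefore
\begin{equation}\label{eq3.1}
\nu_p2^{-\beta_pj_p(l)}\le\lambda_l,\qquad\lambda_l\le4\lambda_{l+1},\qquad
\sum_{m\ge l}\lambda_m\lesssim\lambda_l,\qquad\sum_{m\le l}\lambda_m^{-1}\lesssim\lambda_l^{-1}.
\end{equation}

The \emph{cells of level $l$} are the dyadic boxes in $\mathbb{Z}^{d+1}$ with sides $2^{j_p(l)}$.
Step $l$ merges these cells in pairs along its direction.
Since $2^{j_p(J)}<2N_p$, at most $n_l=2^{d+1-l}n$ cells of level $l$ meet $\Lambda$, and $J\le\log_2n+d+1$.
Let $Q_l$ be the orthogonal projection that averages over the cells of level $l$, and put
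\[
\Delta_l=Q_l-Q_{l+1},\qquad\Theta_{p,l}=I-Z_p^{2^{j_p(l)}} .
\]
Note that $Q_0=I$, and that $\Theta_{p,l}$ commutes with $Q_m$ whenever $j_p(m)\le j_p(l)$.
If step $l$ has direction $p$, we write
\[
\Theta_l=\Theta_{p,l},\qquad R_l=\Theta_lQ_l,\qquad T_l=R_l^*R_l .
\]

A step $l\ge k$ is \emph{$k$-active} if its order is less than $2$, or if it is the first step with index at least $k$ in its direction.
For $k\le m\le J$, define
\begin{equation}\label{eq3.2}
H_{k,m}=\sum_{\substack{k\le l<m\\ l\text{ is }k\text{-active}}}\lambda_lT_l,\qquad H_k=H_{k,J}+\sigma Q_J .
\end{equation}

\begin{lemma}\label{lem3.1}
The following statements hold.
\begin{itemize}
\item[(i)] $2\Delta_l\preceq T_l\preceq4Q_l$.
\item[(ii)] $\lambda_lT_l\preceq H_{k,m}$ for $k\le l<m$, and $H_m\preceq H_k$ for $k\le m$.
\item[(iii)] If $l\le m$ and $v=Q_mv$, then $\|\Theta_{p,l}v\|^2=2^{j_p(l)-j_p(m)}\|\Theta_{p,m}v\|^2$.
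\item[(iv)] If $k\le m$ and $v=Q_kv$, then $\lambda_m\|(I-Q_m)v\|^2\lesssim(H_{k,m}v,v)$. Moreover,
$\sigma\|v\|^2\lesssim(H_kv,v)\lesssim\lambda_k\|v\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Two merged cells with averages $y$ and $y'$ contribute $2^{l-1}|y-y'|^2$ to $\|\Delta_lv\|^2$ and $2^l|y-y'|^2$ to $\|R_lv\|^2$. Also, $\|\Theta_l\|\le2$.

(ii) Let $l'<l$ be consecutive steps in a direction $p$ of order $2$.
Then $R_l=Q_l\big(I+Z_p^{2^{j_p(l')}}\big)R_{l'}$ and $\lambda_l=\lambda_{l'}/4$, so $\lambda_lT_l\preceq\lambda_{l'}T_{l'}$. Both claims follow.

(iii) The function $\Theta_{p,l}v$ equals $\Theta_{p,m}v$ on a fraction $2^{j_p(l)-j_p(m)}$ of each cell of level $m$, and it vanishes elsewhere.

(iv) By (i) and (ii), $\|(I-Q_m)v\|^2=\sum_{k\le l<m}\|\Delta_lv\|^2\le(H_{k,m}v,v)\sum_{l<m}\lambda_l^{-1}$.
Now apply \eqref{eq3.1}. The lower bound for $H_k$ follows by taking $m=J$, and the upper bound follows from (i) and \eqref{eq3.1}.
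\end{proof}

\begin{lemma}\label{lem3.2}
For all $v$ supported in $\Lambda$, $(H_0v,v)\asymp\cE(v)$.
\end{lemma}
\begin{proof}
For $0<\beta<2$ and $|\theta|\le\pi$, splitting the sum at $2^j|\theta|\approx1$ gives
\begin{equation}\label{eq3.3}
\sum_{j\ge0}2^{-j\beta}|1-e^{\ii2^j\theta}|^2\asymp|\theta|^{\beta},
\end{equation}
with constants depending on $\beta$. Hence
\begin{equation}\label{eq3.4}
\cE_p(v)\asymp\sum_j\nu_p2^{-j\beta_p}\|(I-Z_p^{2^j})v\|^2,
\end{equation}
where the sum is over all $j\ge0$ if $\beta_p<2$, and over $j=0$ alone if $\beta_p=2$.
Since $T_l\preceq\Theta_l^*\Theta_l$, this gives $(H_{0,J}v,v)\lesssim\cE(v)$.
Moreover, $\|(I-Z_p^{N_p})v\|^2=2\|v\|^2$ and $|1-e^{\ii N_p\theta}|^2\le4|N_p\theta|^{\beta_p}$.
Thus $\sigma\|v\|^2\le2\cE(v)$, and the upper bound is proved.

For the lower bound, write $\mathcal{H}=(H_0v,v)$.
The terms of \eqref{eq3.4} that do not correspond to steps add up to at most $C\sigma\|v\|^2\lesssim\mathcal{H}$.
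For a step $l$ in direction $p$,
\begin{equation}\label{eq3.5}
\|\Theta_lv\|^2=(T_lv,v)+\|(I-Q_l)\Theta_lv\|^2=(T_lv,v)+\sum_{m<l}\|\Delta_m\Theta_lv\|^2 .
\end{equation}
If $\beta_p=2$, at most one step occurs in \eqref{eq3.4}.
The first equality and Lemma \ref{lem3.1}(iv) then give $\cE_p(v)\lesssim\mathcal{H}$.

Now let $\beta_p<2$. Multiply \eqref{eq3.5} by $\lambda_l$ and sum over the steps $l$ in direction $p$.
The terms $\lambda_l(T_lv,v)$ contribute at most $\mathcal{H}$.
If step $m$ has order less than $2$, we use $\|\Delta_m\Theta_lv\|^2\le4\|\Delta_mv\|^2\le2(T_mv,v)$.
Since $\sum_{l>m}\lambda_l\lesssim\lambda_m$, all these terms contribute at most $C\mathcal{H}$.

It remains to treat the steps $m=(p',i)$ in a direction with $\beta_{p'}=2$.
For these we use $\|\Delta_m\Theta_lv\|\le\|\Theta_m\Theta_lv\|$.
The condition $m<l$ implies $\nu_{p'}4^{-i}\ge\lambda_l$. Since $|1-e^{\ii x}|^2\le2|x|$, summing over these $i$ gives
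\[
\sum_i|1-e^{\ii2^i\theta_{p'}}|^2\le4(\nu_{p'}/\lambda_l)^{1/2}|\theta_{p'}| .
\]
Next we sum over $l$, using \eqref{eq3.3} with $\beta=\beta_p/2$. The contribution of direction $p'$ is at most
\[
C\int(\nu_{p'}\theta_{p'}^2)^{1/2}(\nu_p|\theta_p|^{\beta_p})^{1/2}|\hat v|^2\,d\theta
\lesssim\cE_{p'}(v)^{1/2}\cE_p(v)^{1/2}\lesssim\mathcal{H}^{1/2}\cE_p(v)^{1/2}.
\]
Thus $\cE_p(v)\lesssim\mathcal{H}+\mathcal{H}^{1/2}\cE_p(v)^{1/2}$, which implies $\cE_p(v)\lesssim\mathcal{H}$.
\end{proof}

For an integer $s\ge1$ and $k+s\le J$, we decouple the first $s$ levels of $H_k$ by setting
\begin{equation}\label{eq3.6}
B_k=\sum_{k\le l<k+s}\lambda_l\Delta_l+H_{k+s}.
\end{equation}

\begin{lemma}\label{lem3.3}
There is a constant $C\ge1$, independent of $s$, such that $(2s)^{-1}B_k\preceq H_k\preceq Cs^22^sB_k$.
\end{lemma}
\begin{proof}
The left inequality follows from Lemma \ref{lem3.1}(i) and (ii).

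Put $k'=k+s$. A $k$-active step $l\ge k'$ is also $k'$-active.
It is therefore enough to prove $\lambda_lT_l\preceq Cs2^sB_k$ for $k\le l<k'$.
Let $p$ be the direction of step $l$, and write
\begin{equation}\label{eq3.7}
R_lv=\sum_{l\le m<k'}\Theta_l\Delta_mv+\Theta_lQ_{k'}v .
\end{equation}
Let $l\le m\le k'$ and $y=Q_my$. Since $(\beta_p-1)(j_p(m)-j_p(l))\le s$, Lemma \ref{lem3.1}(iii) gives
\begin{equation}\label{eq3.8}
\lambda_l\|\Theta_ly\|^2\le2^s\,\nu_p2^{-\beta_pj_p(m)}\|\Theta_{p,m}y\|^2 .
\end{equation}
For $y=\Delta_mv$, the right side is at most $2^{s+2}\lambda_m\|\Delta_mv\|^2$ by \eqref{eq3.1}.

For $y=Q_{k'}v$, let $m'$ be the first step with index at least $k'$ in direction $p$, or let $m'=J$ if there is none.
Then $j_p(m')=j_p(k')$, and the right side of \eqref{eq3.8} is at most
\[
2^s\lambda_{m'}\big(\|\Theta_{p,m'}Q_{m'}y\|^2+4\|(I-Q_{m'})y\|^2\big)\lesssim2^s(H_{k'}v,v).
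\]
Here we used \eqref{eq3.2} for the first term and Lemma \ref{lem3.1}(iv) for the second.
The Cauchy-Schwarz inequality, applied to the at most $s+1$ terms in \eqref{eq3.7}, finishes the proof.
\end{proof}

Let $\cV_l$ be the space of $\mathbb{C}^q$-valued functions that are constant on the cells of level $l$ and vanish on those that do not meet $\cG$.
We use the normalized indicators of the cells as a basis. The unknown of \eqref{eq2.2} lies in $\cV_0$.
For $m\ge l$, $Q_m$ maps $\cV_l$ onto $\cV_m$.
From now on the quadratic forms above are restricted to these spaces and identified with their matrices. This preserves all inequalities.

The matrices $H_k$ and $B_k$ are applied on $\cV_k$ by computing the averages on all coarser levels,
taking differences on each level, and accumulating the results back to level $k$.
This takes $\mathcal{O}(n_k)$ operations and depth $\mathcal{O}(J+1)$.

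\subsection{The two-level step and its implementation}
\label{sec3.2}

We need a measure of accuracy that is preserved under coarsening, however large $D$ is.
Let $H\succ0$ and $\re D\succeq0$. A matrix $X$ is called a \emph{$\delta$-inverse for $(H,D)$} if
\begin{equation}\label{eq3.9}
\|f-(H+D)Xf\|_{H^{-1}}\le\delta\,\|f\|_{(H+\re D)^{-1}}\qquad\text{for all }f .
\end{equation}
For $\mu>0$, if $X$ is a $\delta$-inverse for $(H,D/\mu)$, then $X/\mu$ is a $\delta$-inverse for $(\mu H,D)$.

Fix $k$ and $s$ with $k+s\le J$, and let $D$ be admissible on $\cV_k$.
Let $F:\cV_k\to\cV_{k+s}$ be the restriction of $Q_{k+s}$, let $H'$ be the matrix of $H_{k+s}$ on $\cV_{k+s}$, and put $\lambda=\lambda_{k+s}$.
By \eqref{eq3.6}, $B_k=B^{\circ}+F^*H'F$.
Here $B^{\circ}\succeq0$ is block diagonal with respect to the cells of level $k+s$, and $B^{\circ}+\lambda F^*F\succeq\lambda I$. Define
\[
\Sigma=(B^{\circ}+\lambda F^*F+D)^{-1},\qquad Y=F\Sigma F^*,\qquad D'=Y^{-1}-\lambda I,\qquad\Psi=\Sigma F^*Y^{-1}.
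\]
These matrices are computed cell by cell from blocks of order at most $2^sq$.
For fixed $s$, this takes $\mathcal{O}(n_k)$ operations and constant depth.

\begin{lemma}\label{lem3.4}
The matrix $Y$ is nonsingular, and $D'$ is admissible on $\cV_{k+s}$.
If $X'$ is a $\delta$-inverse for $(H',D')$, then
\[
Xf=\Sigma(f-F^*f')+\Psi X'f',\qquad f'=Y^{-1}F\Sigma f,
\]
defines a $\delta$-inverse for $(B_k,D)$.
\end{lemma}
\begin{proof}
The matrix $Y$ is block diagonal with $q\times q$ blocks.
Let $y\ne0$ and $v=\Sigma F^*y$. Then $v\ne0$, because $F$ is surjective, and $Fv=Yy$. We have
\[
\re(Yy,y)=\re(v,\Sigma^{-1}v)\ge\lambda\|v\|^2\ge\lambda\|Yy\|^2 .
\]
So $Y$ is nonsingular and $\re Y^{-1}\succeq\lambda I$.

Since $F\Psi=I$, we have $(B^{\circ}+D)\Psi=F^*D'$, and therefore
\begin{equation}\label{eq3.10}
(B_k+D)\Psi=F^*(H'+D').
\end{equation}
The vector $w=\Sigma(f-F^*f')$ satisfies $Fw=0$, so $(B_k+D)w=f-F^*f'$. Consequently,
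\[
f-(B_k+D)Xf=F^*r',\qquad r'=f'-(H'+D')X'f' .
\]
From $B_k\succeq F^*H'F$ we get
\[
\|F^*r'\|_{B_k^{-1}}\le\|r'\|_{(H')^{-1}}\le\delta\|f'\|_{(H'+\re D')^{-1}} .
\]
Finally, $f'=\tilde\Psi^*f$, where $\tilde\Psi=\Sigma^*F^*(Y^*)^{-1}$ is the matrix $\Psi$ that belongs to $D^*$.
Eq.~\eqref{eq3.10} for $D^*$ gives $\|\tilde\Psi y\|_{B_k+\re D}=\|y\|_{H'+\re D'}$ for all $y$.
By duality, $\|f'\|_{(H'+\re D')^{-1}}\le\|f\|_{(B_k+\re D)^{-1}}$.
\end{proof}

Passing from $H_k$ to $B_k$ loses a factor of about $2^s$, and the number of unknowns drops by the same factor.
To obtain linear cost, we need an iteration whose length grows only like the square root of this loss.
We use a variant of the method in \cite{cw}, and we include the proof because the accuracy \eqref{eq3.9} has to be reproduced.

\begin{lemma}\label{lem3.5}
Let $0\prec B\preceq H\preceq\chi B$ and $\re D\succeq0$. Put $\omega=1+\chi^{1/2}$ and $\delta=(125\chi^2)^{-2}$.
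Given a $\delta$-inverse $X$ for $(\omega B,D)$, one can apply a $\delta$-inverse for $(H,D)$ using
$\mathcal{O}(\chi^{1/2}\log(2\chi))$ vector updates and products with $X$, $B$, $H$ and $D$.
\end{lemma}
\begin{proof}
Let $\theta=\chi^{-1/2}$ and $W=H-B$. Starting from $x_0=y_0=0$, compute
\[
z_i=(1-\theta)x_i+\theta y_i,\quad g_i=f+\theta^{-1}By_i-Wz_i,\quad y_{i+1}=Xg_i,\quad x_{i+1}=(1-\theta)x_i+\theta y_{i+1}.
\]
Assume $\|f\|_{(H+\re D)^{-1}}=1$, and let $u=(H+D)^{-1}f$. Then $\|u\|_H\le1$ by \eqref{eq2.1}.
Write $x,y,z,x_+,y_+$ for the differences of $x_i,y_i,z_i,x_{i+1},y_{i+1}$ from $u$.
With $r=g_i-(\omega B+D)y_{i+1}$, we have
\begin{equation}\label{eq3.11}
\theta^{-1}B(y_+-y)+(B+D)y_++Wz=-r .
\end{equation}
Note that $x_+-z=\theta(y_+-y)=(1-\theta)(x-z)+\theta(y_+-z)$ and $\theta^2W\preceq B$.
Expanding about $z$ and using convexity, we find
\[
\|x_+\|_W^2\le(1-\theta)\|x\|_W^2+2\theta\re(Wz,y_+)+\|y_+-y\|_B^2 .
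\]
Testing \eqref{eq3.11} with $2\theta y_+$ and dropping the term with $D$ gives
\[
2\theta\re(Wz,y_+)\le\|y\|_B^2-\|y_+-y\|_B^2-(1+\theta)\|y_+\|_B^2+\theta\|r\|_{B^{-1}}^2 .
\]
Hence $\Phi_i=\|x\|_W^2+(1+\theta)\|y\|_B^2$ satisfies $\Phi_0\le2$ and
\[
\Phi_{i+1}\le(1+\theta)^{-1}\Phi_i+\theta\|r\|_{B^{-1}}^2 .
\]

To estimate $r$, we use
\[
\|f\|_{(B+\re D)^{-1}}\le\chi^{1/2},\qquad\|Wv\|_{B^{-1}}\le\chi^{1/2}\|v\|_W,\qquad\|z\|_W\le2\Phi_i^{1/2}.
\]
Since $g_i=f+\theta^{-1}B(u+y)-W(u+z)$, these bounds give $\|g_i\|_{(B+\re D)^{-1}}\le3\chi^{1/2}(1+\Phi_i^{1/2})$.
As long as $\Phi_i\le4$, Eq.~\eqref{eq3.9} then yields
\[
\|r\|_{B^{-1}}\le\omega^{1/2}\delta\|g_i\|_{(B+\re D)^{-1}}\le15\chi\delta .
\]
By induction, $\Phi_i\le2(1+\theta)^{-i}+450\chi^2\delta^2\le4$ for all $i$.

Take $i=\lceil4\chi^{1/2}\log(1/\delta)\rceil$. Then $\Phi_i^{1/2}$ and $\Phi_{i+1}^{1/2}$ are at most $22\chi\delta$. By \eqref{eq3.11},
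\[
f-(H+D)y_{i+1}=\theta^{-1}B(y_+-y)+Wz-Wy_++r .
\]
The $B^{-1}$-norm of this vector, and hence its $H^{-1}$-norm, is at most
\[
(4\chi^{1/2}+\chi)\,22\chi\delta+15\chi\delta\le125\chi^2\delta=\delta^{1/2}.
\]
Thus the linear map $X_1:f\mapsto y_{i+1}$ is a $\delta^{1/2}$-inverse for $(H,D)$.
Since $\|\cdot\|_{(H+\re D)^{-1}}\le\|\cdot\|_{H^{-1}}$, the matrix $X_1+X_1(I-(H+D)X_1)$ is a $\delta$-inverse.
\end{proof}

\subsection{The coarse solver and its implementation}
\label{sec3.3}

Repeating the two-level step on all levels would give linear cost, but its depth would be a power of $n$.
We therefore stop early and use a second solver, which has polylogarithmic depth and a polylogarithmic overhead in cost.

The cells of level $k$ form a lattice.
On this lattice, $H_k$ has the form of $H_0$, with $J-k$ steps, the weights $\nu_p2^{-\beta_pj_p(k)}$ and the same $\sigma$.
Eq.~\eqref{eq3.1} and Lemma \ref{lem3.1} remain valid. It is therefore enough to describe the solver for $k=0$.

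Let $F_l:\cV_0\to\cV_l$ and $E_l:\cV_l\to\cV_{l+1}$ be the restrictions of $Q_l$ and $Q_{l+1}$, so that $F_{l+1}=E_lF_l$.
For an admissible $D$ on $\cV_0$, define
\[
L_l=D+H_{0,l}+\lambda_lQ_l\ \text{ on }\cV_0,\qquad Y_l=F_lL_l^{-1}F_l^*\ \text{ on }\cV_l .
\]
Then $L_0=D+\lambda_0I$ is block diagonal and $L_J=H_0+D$.
By Lemma \ref{lem3.1}(iv), $\re L_l\succeq c\lambda_lI$, so $\|L_l^{-1}\|\lesssim\lambda_l^{-1}$.
We label the cells of each level by their integer coordinates $\xi\in\mathbb{Z}^{d+1}$.

\begin{lemma}\label{lem3.6}
With $\rho=c/(J+2)$ for a sufficiently small $c$, the blocks of $Y_l$ satisfy
\[
\|Y_l(\xi,\xi')\|\lesssim\lambda_l^{-1}e^{-\rho|\xi-\xi'|_\infty},
\]
uniformly in $D$.
\end{lemma}
\begin{proof}
Fix a direction $p$, and let $\varphi(x)=\pm\rho\,2^{-j_p(l)}x_p$ with $\rho\le1/2$.
Multiplication by $e^{\varphi}$ preserves $\cV_0$ and commutes with $D$.

For $m<l$, the matrix $R_m$ has absolute row and column sums at most $2$.
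It couples only points with $|x_p-x_p'|\le2^{j_p(m+1)}-1$.
If $j_p(m+1)=0$, it commutes with $e^{\varphi}$.
Otherwise $(p,j_p(m+1)-1)$ is a step with value at least $\lambda_m$. Together with \eqref{eq3.1}, this gives
\[
2^{j_p(m+1)-j_p(l)}\le2(\lambda_l/\lambda_m)^{1/\beta_p}\le2(\lambda_l/\lambda_m)^{1/2}.
\]
By the Schur test, $\|e^{\pm\varphi}R_me^{\mp\varphi}-R_m\|\le8\rho(\lambda_l/\lambda_m)^{1/2}$.
Similarly, $\|e^{\pm\varphi}Q_le^{\mp\varphi}-Q_l\|\le2\rho$.

Thus $L_l-D$ is a sum of at most $J+1$ forms $R^*R$ with $\|e^{\pm\varphi}Re^{\mp\varphi}-R\|\le8\rho\lambda_l^{1/2}$. For each of them,
\[
(e^{\varphi}R^*Re^{-\varphi}v,v)=(e^{\varphi}Re^{-\varphi}v,\,e^{-\varphi}Re^{\varphi}v)
\]
differs from $\|Rv\|^2$ by at most
\[
16\rho\lambda_l^{1/2}\|v\|\,\|Rv\|+64\rho^2\lambda_l\|v\|^2\lesssim\rho\re(L_lv,v).
\]
For small $c$ we obtain $\re(e^{\varphi}L_le^{-\varphi})\succeq\frac12\re L_l$, so $\|e^{\varphi}L_l^{-1}e^{-\varphi}\|\lesssim\lambda_l^{-1}$.
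On the cell $\xi$, the function $\varphi$ differs from $\pm\rho\xi_p$ by at most $\rho$.
Choosing $p$ with $|\xi_p-\xi_p'|=|\xi-\xi'|_\infty$ and the appropriate sign proves the claim.
\end{proof}

\begin{lemma}\label{lem3.7}
There is an exponent $\kappa$, depending only on $d$, with the following property.
For every fixed $\delta>0$, every $k\le J$ and every admissible $D$ on $\cV_k$,
a $\delta$-inverse for $(H_k,D)$ can be set up and applied with $\mathcal{O}(n_k(J-k+2)^{\kappa})$ operations and depth $\mathcal{O}((J-k+2)^{\kappa})$.
\end{lemma}
\begin{proof}
We may take $k=0$.

\emph{Exact recursion.}
We have $L_{l+1}=L_l+F_l^*U_lF_l$. Here $U_l$ is the matrix on $\cV_l$ of $\lambda_lT_l-\lambda_lQ_l+\lambda_{l+1}Q_{l+1}$,
with the first term omitted if step $l$ is not $0$-active.
It couples only neighbouring cells, and $\|U_l\|\le6\lambda_l$. The resolvent identity shows that
\[
K_l:=(I+Y_lU_l)^{-1}=I-F_lL_{l+1}^{-1}F_l^*U_l,\qquad F_lL_{l+1}^{-1}=K_lF_lL_l^{-1}.
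\]
In particular, $\|K_l\|\lesssim1$ and $\|K_l^{-1}\|\lesssim1$, uniformly in $D$, and
\begin{equation}\label{eq3.12}
Y_0=(D+\lambda_0I)^{-1},\qquad Y_{l+1}=E_lK_lY_lE_l^* .
\end{equation}
Let $u=L_J^{-1}f$ and $g_l=F_lL_l^{-1}f$. Define $z_J=0$ and $z_l=E_l^*z_{l+1}+U_lF_lu$.
Downward induction gives $L_lu=f-F_l^*z_l$, and hence $F_lu=K_l(g_l-Y_lE_l^*z_{l+1})$. Therefore
\begin{equation}\label{eq3.13}
\begin{gathered}
g_0=Y_0f,\qquad g_{l+1}=E_lK_lg_l,\\
z_l=U_lK_lg_l+(I-U_lK_lY_l)E_l^*z_{l+1},\qquad u=Y_0(f-z_0).
\end{gathered}
\end{equation}

\emph{Banded approximation.}
Let $r=\lceil C_*(J+2)^3\rceil$, where $C_*$ will be chosen large.
Let $[\,\cdot\,]_r$ delete all blocks with $|\xi-\xi'|_\infty>r$.
Splitting a matrix into block diagonals shows that this operation increases its norm by a factor of at most $(2r+1)^{d+1}$.
By Lemma \ref{lem3.6},
\[
\lambda_l\|Y_l-[Y_l]_r\|\lesssim\rho^{-d-1}e^{-\rho r/2}.
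\]
Starting from $\hat Y_0=Y_0$, compute
\[
\hat A_l=I+\hat Y_lU_l,\qquad
\hat K_l=t\sum_{i=0}^{r-1}(I-t\hat A_l^*\hat A_l)^i\hat A_l^*,\qquad
\hat Y_{l+1}=[E_l\hat K_l\hat Y_lE_l^*]_r ,
\]
where $t>0$ is a small constant.

Put $\epsilon_l=\lambda_l\|\hat Y_l-Y_l\|$.
While $\epsilon_l$ is below a suitable constant, the singular values of $\hat A_l$ lie in a fixed interval $[c,C]$.
For $t=C^{-2}$ we then have $\|\hat K_l-K_l\|\lesssim\epsilon_l+e^{-cr}$. Comparison with \eqref{eq3.12} gives
\[
\epsilon_{l+1}\le Cr^{d+1}\big(\epsilon_l+e^{-cr/(J+2)}\big).
\]
Since $\epsilon_0=0$, induction shows that all $\epsilon_l$ and all $\|\hat K_l-K_l\|$ are at most
\[
(Cr^{d+1})^{J+1}e^{-cr/(J+2)}\le\epsilon:=e^{-c'C_*(J+2)^2},
\]
with a constant $c'>0$, provided that $C_*$ is large. This also justifies the smallness assumption on $\epsilon_l$.

\emph{Accuracy.}
Define $Xf=Y_0(f-\hat z_0)$ by running \eqref{eq3.13} with $\hat K_l$ and $\hat Y_l$.
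The map $g_0\mapsto z_0/\lambda_0$ is a sum of $J$ products.
Each product has at most $2J$ factors of the form $E_lK_l$, $U_lK_l/\lambda_0$ or $(I-U_lK_lY_l)E_l^*$.
These factors are bounded, and each is perturbed by at most $C\epsilon$. Hence
\[
\|\hat z_0-z_0\|\le C^{J+1}\epsilon\lambda_0\|g_0\| .
\]
By \eqref{eq2.1} and $H_0\preceq C\lambda_0I$,
\[
\lambda_0^{1/2}\|g_0\|\le\|f\|_{(\lambda_0I+\re D)^{-1}}\lesssim\|f\|_{(H_0+\re D)^{-1}}.
\]
The residual is $(H_0+D)Y_0(\hat z_0-z_0)$, and $(H_0+D)Y_0=I+(H_0-\lambda_0I)Y_0$ is bounded uniformly in $D$.
Using $H_0\succeq c\sigma I$ and $\lambda_0/\sigma\le4^J$, we conclude that
\[
\|f-(H_0+D)Xf\|_{H_0^{-1}}\le C^{J+1}\epsilon\,\|f\|_{(H_0+\re D)^{-1}} .
\]
The factor $C^{J+1}\epsilon$ is at most $\delta$ if $C_*$ is large enough, independently of $J$.

\emph{Cost.}
The set-up consists of $\mathcal{O}((J+1)r)$ products of matrices of bandwidth $\mathcal{O}(r^2)$ on a $(d+1)$-dimensional lattice.
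An application consists of $\mathcal{O}(J+1)$ products of such matrices with vectors.
Each product has depth $\mathcal{O}(\log r)$. This proves the stated bounds.
\end{proof}

\subsection{The cost and the condition number}
\label{sec3.4}

We now combine the two-level step with the coarse solver.

\begin{theorem}\label{th3.1}
Fix $\delta_0>0$. For every $\cG\subset\Lambda$ and every admissible $D$, a $\delta_0$-inverse for $(H_0,D)$
can be set up and applied with $\mathcal{O}(n)$ operations and depth $\mathcal{O}(\log^{\kappa'}(2n))$.
The exponent $\kappa'$ depends only on $d$. The implied constants depend only on $\delta_0$, $d$, $q$ and the orders.
\end{theorem}
\begin{proof}
By Lemma \ref{lem3.3}, we may apply Lemma \ref{lem3.5} with $H=H_k$, $B=B_k/(2s)$ and $\chi=Cs^32^s$.
It calls its inner solver $\gamma\lesssim s^{5/2}2^{s/2}$ times.
Fix $s$ so large that $\gamma\le2^{2s/3}$ and $\delta=(125\chi^2)^{-2}\le\delta_0$.
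Let $K\ge0$ be the least integer such that
\[
2^{Ks/3}\ge(J+2)^{\kappa}\qquad\text{or}\qquad J-Ks<s .
\]
Then $Ks\le J$. In both cases $(J-Ks+2)^{\kappa}=\mathcal{O}(2^{Ks/3})$, and minimality gives $2^{Ks/3}=\mathcal{O}((J+2)^{\kappa})$.

Put $D_0=D$. For $k=0,s,\dots,(K-1)s$, let $D_{k+s}$ be the matrix $D'$ of Lemma \ref{lem3.4} for the admissible matrix $(2s/\omega)D_k$.
Lemma \ref{lem3.7} provides a $\delta$-inverse for $(H_{Ks},D_{Ks})$.

Suppose that a $\delta$-inverse for $(H_{k+s},D_{k+s})$ is available.
Lemma \ref{lem3.4} gives one for $(B_k,(2s/\omega)D_k)$, and scaling gives one for $(\omega B_k/(2s),D_k)$.
Lemma \ref{lem3.5} then gives one for $(H_k,D_k)$.
Downward induction yields a $\delta$-inverse for $(H_0,D)$.

In one application, level $is$ is visited $\gamma^i$ times. The number of operations is thus of the order of
\[
\sum_{i<K}\gamma^in_{is}+\gamma^Kn_{Ks}(J-Ks+2)^{\kappa}
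=\mathcal{O}\Big(n\sum_{i<K}2^{-is/3}+n\Big)=\mathcal{O}(n).
\]
The set-up treats each level once, so it also takes $\mathcal{O}(n)$ operations.
The total number of visits is $\mathcal{O}(2^{2Ks/3})=\mathcal{O}((J+2)^{2\kappa})$, and the depth of each visit is polynomial in $J+2$.
Since $J\le\log_2n+d+1$, the depth bound follows.
\end{proof}

We can now state the main result. Write $H=H_0$, so that $\|v\|_H^2\asymp\cE(v)$ by Lemma \ref{lem3.2}.

\begin{theorem}\label{th3.2}
Let $\alpha\in(0,1)$ and $\beta_1,\dots,\beta_d\in(0,2]$.
There is a number $\varrho<1$, depending only on these orders and on $d$, with the following property.
For all uniform step sizes, all $\kappa_p>0$, every $\cG\subset\Lambda$ and every potential satisfying \eqref{eq1.2},
there is a nonsingular matrix $X$ such that:
\begin{itemize}
\item[(i)] $X$ is set up and applied with $\mathcal{O}(n)$ arithmetic operations and depth $\mathcal{O}(\log^{\kappa'}(2n))$.
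The implied constants depend only on the orders, $d$ and $q$.
\item[(ii)] For $\PL=H^{1/2}$ and $\PR=(XH^{1/2})^{-1}$,
\[
\|I-\PL^{-1}\cM\PR^{-1}\|\le\varrho,\qquad\cond_2(\PL^{-1}\cM\PR^{-1})\le\frac{1+\varrho}{1-\varrho}.
\]
\item[(iii)] The iteration $u^{(0)}=0$, $u^{(i+1)}=u^{(i)}+X(f-\cM u^{(i)})$, which involves no matrix square roots, satisfies
\[
\cE(u-u^{(i)})^{1/2}\lesssim\|f-\cM u^{(i)}\|_{H^{-1}}\le\varrho^i\|f\|_{H^{-1}} .
\]
\end{itemize}
Consequently, for $0<\varepsilon\le1/2$, the $H^{-1}$-norm of the residual of \eqref{eq2.2} is reduced by the factor $\varepsilon$
with $\mathcal{O}(n\log(2n)\log(1/\varepsilon))$ operations and depth $\mathcal{O}(\log^{\kappa'}(2n)\log(1/\varepsilon))$.
\end{theorem}
\begin{proof}
Let $\hat S=H^{-1/2}SH^{-1/2}$. By Theorem \ref{th2.1} and Lemma \ref{lem3.2}, we have $\re\hat S\succeq\check cI$ and $\|\hat S\|\le\hat c$,
where $0<\check c\le\hat c$ depend only on the orders and $d$.
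Put $\mu=\hat c^2/\check c$ and $\varrho_0=(1-\check c^2/\hat c^2)^{1/2}$. Then
\[
\|\mu I-\hat S\|^2\le\mu^2-2\mu\check c+\hat c^2=\mu^2\varrho_0^2 .
\]
Choose $\delta_0>0$ such that $\varrho=\delta_0+(1+\delta_0)\varrho_0<1$.
Theorem \ref{th3.1}, applied to $D/\mu$, and scaling give a $\delta_0$-inverse $X$ for $(\mu H,D)$ that satisfies (i).

For any $f$, let $r=f-(\mu H+D)Xf$. By \eqref{eq3.9} and \eqref{eq2.1},
\[
\|r\|_{H^{-1}}\le\delta_0\|f\|_{H^{-1}},\qquad\mu\|Xf\|_H\le\|f-r\|_{H^{-1}}\le(1+\delta_0)\|f\|_{H^{-1}} .
\]
The potential cancels in the identity $f-\cM Xf=r+(\mu H-S)Xf$. Hence
\[
\|f-\cM Xf\|_{H^{-1}}\le\delta_0\|f\|_{H^{-1}}+\varrho_0\,\mu\|Xf\|_H\le\varrho\|f\|_{H^{-1}} .
\]
This shows that $X$ is nonsingular, and it proves (ii) and the residual bound in (iii).
The error bound follows from \eqref{eq2.1} and $\re\cM\succeq\check cH$.
Finally, a product with $\cM$ is computed by the fast Fourier transform on $\Lambda$,
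with $\mathcal{O}(n\log(2n))$ operations and depth $\mathcal{O}(\log(2n))$.
\end{proof}

\begin{remark}
GMRES minimizes the residual over a set of polynomials that contains $(1-z)^i$ \cite{saad}.
On the bilateral system it therefore reduces the residual by a factor $\varrho^i$ or better in $i$ iterations.
If $X$ is used as a right preconditioner with the Euclidean inner product, the bound becomes $\cond_2(H)^{1/2}\varrho^i$.
Since $\cond_2(H)\lesssim\lambda_0/\sigma\le\max_pN_p^{\beta_p}$, this adds $\mathcal{O}(\log(2n))$ to the bound on the number of iterations.
A related comparison of one-sided and two-sided GMRES is given in \cite{ldh}.
\end{remark}

\begin{remark}
Statements (i)--(iii) use no property of $S$ other than \eqref{eq2.4}.
They hold for every matrix $S$ that satisfies these two inequalities, with constants that also depend on those in \eqref{eq2.4}.
This includes the L1 scheme, which can supply the starting value at $t=\tau$.
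It also includes time-dependent coefficients $\kappa_p(t)$ with a bounded ratio of maximum to minimum.
Taking $N_0=1$ covers the stationary matrices $\nu_0I+\sum_p\nu_pG_p+D$ for all $\nu_0>0$,
and hence each backward Euler step of the classical Bloch-Torrey equation.
\end{remark}

\section{Concluding remarks}
\label{sec5}

We have shown that the magnetic field, the relaxation and the shape of the domain do not increase the order of the cost
of solving the L2-type all-at-once system \eqref{eq2.2} beyond that known for a box without a potential.
For $\alpha\in(0,1)$ and every potential satisfying \eqref{eq1.2}, the preconditioner has linear cost,
polylogarithmic depth and a uniformly bounded condition number.
The proof rests on two facts: the L2 matrix is coercive and bounded in the same fractional norm,
and exact elimination inside the cells maps admissible potentials to admissible potentials.

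The result has several restrictions.
The grids are uniform, and $n$ counts the points of the enclosing box.
The theorems concern the solution of the discrete system, and the grid must still resolve the field for that system to approximate Eq.~\eqref{eq1.1}.
The operation counts refer to exact arithmetic, and the constants produced by the proofs are large.
We report no numerical experiments, so the practical efficiency of the method remains to be tested.
Finally, the bounds are not uniform as $\alpha\to1$, because the skew-symmetric part of the time matrix is then no longer controlled by its symmetric part.
We do not know whether the same conclusion holds for the all-at-once system of the classical equation with $\alpha=1$.

\end{document}
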